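# Size-based scheduling in a random environment: the minimum mean delay in heavy traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a base station that serves at most one user per slot. Users arrive according to a Bernoulli process, with i.i.d. integer sizes of finite mean that are known to the scheduler. The feasible rates take finitely many values and are i.i.d. over users and slots, the best rate having probability $q$. At load $\rho<1$, let $A$ be the mean number of users in a Shortest Remaining Processing Time (SRPT) queue without fading, and let $L=\log(1-\rho)/\log(1-q)$. (1) At every load, serving the shortest of the users that have the best rate keeps the mean number of users at most $A+L$. For on/off channels this is within a factor two of optimal. (2) For every fixed size distribution other than unit sizes, we determine the minimum mean delay as $\rho\uparrow1$ up to a factor $1+o(1)$, and give policies that attain it. (3) Fading costs asymptotically nothing for all these distributions if and only if $q\ge1-1/e$. (4) For regularly varying sizes with tail exponent $\alpha\in(1,2)$, the minimum mean number of users is asymptotic to $\max\{A,L\}$. When $A$ is asymptotically the larger term, the policy in (1) is strictly suboptimal.

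## I. INTRODUCTION

A wireless scheduler has two ways of reducing delay. It can serve users that are close to completion, or it can serve users whose channel is currently good. The two interfere, because each completed user leaves one channel fewer to choose from. A scheduler that keeps few users in the system thereby lowers its own capacity.

For flow-level models, in which users arrive and depart, stability is well understood [2], [3], [4]. Ayesta, Erausquin, Jonckheere and Verloop [1] proved, for geometric sizes, that maximum stability is achieved by every Best-Rate (BR) policy. Such a policy serves a user in its best channel state whenever there is one. They also proved that a myopic tie-breaking rule, which favors short users, is optimal on the fluid scale. They point out that this gives no guarantee for the long-run average cost.

Less is known about mean delay. Sadiq and de Veciana [5] compare schedulers after averaging the channel into a capacity that grows with the number of users. Under a similar time-scale separation, Aalto et al. [6] find the optimal use of size information when there are no arrivals. The index policies of [7], [8] solve relaxed problems and are assessed by simulation. The heavy-traffic result of [9] concerns workload rather than delay.

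For multiserver systems without fading, delay optimality in heavy traffic has been proved by comparison with a single fast server [10], [11], and recently also for the generalized switch with bounded sizes [12]. The comparison in [10], [11] loses a term of order $\log\frac1{1-\rho}$. For power-law sizes with infinite variance, a standard model of data traffic, this is the order of the SRPT delay itself [13]. Moreover, with fading the single fast server is not always an attainable benchmark.

To our knowledge, the minimum mean delay with fading, arrivals and general sizes has thus not been identified, even asymptotically. We identify it for known sizes, Bernoulli arrivals and statistically identical i.i.d. channels, without time-scale separation.

First, we analyze the BR policy with SRPT tie-breaking. Its mean number of users is at most $A+L$ at every load (Theorem V.2). The term $A$ is a lower bound for all policies, and so is $L$ up to an additive constant that vanishes for on/off channels. The policy is therefore asymptotically optimal for sizes of finite variance.

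Second, and this is the main result, we solve the heavy-traffic problem assuming only a finite mean (Theorem VI.1). Fading imposes one constraint for each size $r$. If users of size at most $r$ bring load $\rho_r$, any policy must hold about $\ell(r)=\log(1-\rho_r)/\log(1-q)$ of them. Above size $r$, no policy can do much better than SRPT without fading. We prove that these are the only obstructions: the minimum mean number of users is asymptotic to
$$\mathbb E\sup_{r\ge0}\big[\ell(r)+\text{number of users larger than $r$ in the SRPT queue without fading}\big].$$
It is attained by keeping a reserve of small users, and shrinking the reserve whenever the large users that are waiting anyway supply enough channels.

Third, we show that the worst asymptotic ratio between the optimal delays with and without fading is exactly $\max\{1,1/\log\frac1{1-q}\}$ (Theorem VII.2). This gives the threshold $q=1-1/e$.

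Fourth, for tail exponents $\alpha\in(1,2)$ the minimum mean number of users is asymptotic to
$$\frac{\log\frac1{1-\rho}}{\min\{\alpha(2-\alpha),\ \log\frac1{1-q}\}}$$
(Theorem VII.3). The optimal scheduler thus pays only the larger of the two costs. SRPT tie-breaking fails to achieve this in an explicit range of parameters.

We borrow several tools. The representation of the number of users by truncated workloads, and the decomposition of these workloads, follow [11]; see also [14]. Lemma IV.1 is a form of the classical optimality of SRPT [15]. Appendix B derives a discrete-time formula for the SRPT queue length, whose distribution in continuous time was obtained in [16]. Logarithmic safety stocks are familiar from network control [17].

The paper is organized as follows. Sections II and III describe the model and the policies. Section IV establishes stability and the basic identities. Section V gives the bounds valid at every load, Section VI the main theorem, and Section VII the explicit asymptotics. Two longer proofs are in the appendices.

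## II. MODEL DESCRIPTION

Time is slotted and the system starts empty. At the end of each slot one user arrives with probability $\lambda$, independently of the past. Sizes are i.i.d. copies of a positive integer random variable $S$ with $\mathbb ES<\infty$. Let $X$ be the size arriving in a slot, with $X=0$ if there is no arrival. We assume that $\rho:=\mathbb EX\in(0,1)$ and put $\epsilon=1-\rho$.

In each slot every user has a feasible rate. The rates are i.i.d. over users and slots, and independent of the arrivals. With probability $q\in(0,1)$ the rate is $1$, and we say that the user is in its *best state*. Otherwise it lies in $[0,1-\gamma]$, for some fixed $\gamma\in(0,1]$. On/off channels correspond to $\gamma=1$. We write
$$p=1-q,\qquad \kappa=\log(1/p).$$
A policy observes the remaining sizes, the current rates and the past, and serves at most one user. It may randomize.

For integers $r\ge0$ define
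$$f(r)=\mathbb P(X>r),\qquad F(r)=1-\mathbb E(X\wedge r),\qquad G(r)=1-\mathbb E(X;X\le r).$$
Both $F$ and $G$ decrease from $1$ to $\epsilon$, and
$$F(r+1)=F(r)-f(r),\qquad G(r)=F(r)+rf(r).\tag{1}$$

Let $s_1\le\dots\le s_N$ be the remaining sizes at the start of a slot, rounded up to integers. We denote by $n_r$, $N_r$ and $N_{>r}$ the numbers of users with $s_j=r$, $s_j\le r$ and $s_j>r$. Put
$$W_r=\sum_{j:s_j\le r}s_j,\qquad V_r=\sum_j\min\{s_j/r,1\}\quad(r\ge1).$$
Then $V_1=N$, and $V_r$ is non-increasing in $r$. Summing over each user separately gives
$$V_x=\sum_{r\ge x}\frac{W_r}{r(r+1)}.\tag{2}$$

*Performance criteria:* The cost of a policy $\pi$ and the optimal cost are
$$C^\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EN^\pi(t),\qquad C^*=\inf_\pi C^\pi .$$
By Little's law, minimizing this cost amounts to minimizing the mean delay.

**Definition 1 (Benchmarks).** *The ideal queue has the same arrivals, rate $1$ in every slot, and SRPT service. Its variables carry the superscript $0$. With expectations taken in its steady state, we put*
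$$A=\mathbb EN^0,\qquad \ell(r)=\frac1\kappa\log\frac1{G(r)},\qquad L=\frac1\kappa\log\frac1\epsilon,\qquad M=\mathbb E\sup_{r\ge0}\big[\ell(r)+N^0_{>r}\big].$$

Since $\ell$ increases from $0$ to $L$,
$$\max\{A,L\}\le M\le A+L.\tag{3}$$

By *heavy traffic* we mean that $\lambda\uparrow1/\mathbb ES$, with the channel law and the law of $S$ fixed. In all heavy-traffic statements we assume $\mathbb P(S\ge2)>0$, since otherwise nobody ever waits in the ideal queue. Constants in $O(\cdot)$ do not depend on $\lambda$.

**Remark 1 (Relation to [1]).** The model of [1] has several classes with geometric sizes, whose realizations are not observed. Here there is one channel law, and sizes are observed and arbitrarily distributed. The unit of size is the amount sent in one slot at the best rate.

## III. POLICIES

Our lower bounds apply to all policies. The policies that we construct are of the following type.

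**Definition 2 (List policy).** *The users are arranged in a list that depends only on the remaining sizes. The first user in the list that is in its best state is served. If there is none, the slot is unused.*

Under a list policy the sizes stay integer. We let $J$ be the size of the served user just before its service, with $J=\infty$ for an unused slot.

**Definition 3 (Best Rate SRPT, BRS).** *The list policy that orders users by increasing remaining size.*

This is a BR policy in the sense of [1], and it is the size-aware counterpart of the myopic rule studied there.

The second policy has two integer parameters $y\ge z\ge2$. Put $h=\sqrt L$ and $\chi(s)=\min\{1,(s-y)^+/y\}$. Define the *target* $R$ and the *deficit* $D$ by
$$R=h+\sup_{r\ge0}\Big[\ell(r)-\sum_{j:s_j\le r}\chi(s_j)\Big],\qquad D=zR-W_z.\tag{4}$$
Note that $h\le R\le L+h$.

**Definition 4 (Reserve policy, RP$(z,y)$).** *If $D\le0$, the list is that of BRS. If $D>0$, the shortest user of size greater than $z$ is moved to the front. If there is no such user, a dummy is put at the front instead. The dummy is in its best state with probability $q$, in which case the slot is unused.*

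The target is the number of small users needed to meet all the requirements $\ell(r)$ with margin $h$, given the large users present. When there is a deficit, the policy slows down the small users so that they accumulate. The ramp $\chi$ prevents the target from rising quickly.

We will repeatedly use the relations
$$\mathbb P(J>r\mid\text{state})=p^{N_r},\qquad \mathbb P(J=r+1\mid\text{state})\le p^{N_r}\mathbf 1_{(n_{r+1}>0)}.\tag{5}$$
They always hold under BRS. Under RP they hold for $r\ge z$ outside the set of states
$$B_r=\{D>0\text{ and no user has size in }(z,r]\},$$
because outside $B_r$ the users of size at most $r$ form an initial segment of the list. On $B_r$ we have
$$W_r=W_z<zR\le z(L+h).\tag{6}$$

## IV. STABILITY AND WORK IDENTITIES

### A. Sample-path comparison

**Lemma IV.1.** *For any policy, and the ideal queue with the same arrivals, $V_r(t)\ge V^0_r(t)$ for all $r\ge1$ and $t\ge0$. In particular $N(t)\ge N^0(t)$.*

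**Proof:** Let $Z_r=\sum_j(s_j\wedge r)$. This is an integer-valued concave function of $r$ with $Z_0=0$. One service lowers each $Z_r$ by at most one. Arrivals preserve the inequalities $Z_r\ge Z_r^0$.

Suppose that they hold before a service, and that the ideal queue contains $n\ge1$ users, the shortest of size $s$. For $r\ge s$ the service lowers $Z^0_r$ by one, so the inequality persists. In particular $Z_s\ge sn-1$ afterwards. For $r<s$, concavity then gives $Z_r\ge rn-r/s>rn-1$. Hence $Z_r\ge rn=Z_r^0$. $\square$

### B. Stationary identities

**Lemma IV.2.** *For every $\rho<1$, the remaining sizes form a positive recurrent aperiodic Markov chain under BRS, under RP$(z,y)$, and in the ideal queue. In steady state $\mathbb EW_r^2<\infty$ for all $r$.*

**Proof:** We treat the ideal queue as BRS with $q=1$, and take $z=1$ for BRS. The empty state is reachable from every state and has a self-loop. Choose $b\ge z$ with $\mathbb E(X-b)^+\le q\epsilon/4$. The drift of $\sum_j[s_j+(s_j-b)^+/q]$ is at most
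$$-\tfrac34\epsilon+\mathbb P(J=\infty\mid\text{state})-q^{-1}\mathbb P(b<J<\infty\mid\text{state}).$$

Suppose that some user is larger than $b$. Either such a user heads the list, or all such users come last and there is no dummy. In both cases the last term is at least as large in absolute value as the middle one. If no user is larger than $b$, then outside finitely many states there is no dummy and $p^N\le\epsilon/4$. Foster's criterion gives positive recurrence.

For $r\ge z$, the increments of $W_r$ are bounded. By (5) and (6), its drift is at most $-\epsilon+(r+1)p^{W_r/r}$ when $W_r$ is large. Hence $W_r$ has an exponential moment [18]. For $r<z$ we use $W_r\le W_z$. $\square$

The cost of these policies is therefore the stationary mean of $N$. From now on their variables are taken in steady state.

**Lemma IV.3.** *In each of these systems, $\mathbb P(J=r+1)=f(r)$ and $\mathbb P(J>r)=F(r)$. For $r\ge1$,*
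$$G(r)\,\mathbb EW_r=m(r)+\mathbb E\big[W_r(\mathbf 1_{(J>r)}+r\mathbf 1_{(J=r+1)})\big],\tag{7}$$
*where $m(r)$ does not depend on the policy and satisfies*
$$\sum_{v<r}vf(v)\le m(r)\le\sum_{v<r}(v+1)f(v).\tag{8}$$

**Proof:** Balancing the increments of $N_{>r}$ gives $\mathbb P(J=r+1)=f(r)$. Summing gives $\mathbb P(J>r)=F(r)$.

Put $X_r=X\mathbf 1_{(X\le r)}$. The next value of $W_r$ is $W^-+X_r$, where
$$W^-=W_r-\mathbf 1_{(J\le r)}+r\mathbf 1_{(J=r+1)}.$$
Here $W^-$ is independent of $X_r$, and $\mathbb EW^-=\mathbb EW_r-\mathbb EX_r$. Equating second moments gives (7) with
$$m(r)=\tfrac12\mathbb E[(X\wedge r)(X\wedge r+1)]-(\mathbb EX_r)^2 .$$
The first term equals $\sum_{v<r}(v+1)f(v)$, and $(\mathbb EX_r)^2\le\mathbb E(X\wedge r)=\sum_{v<r}f(v)$. $\square$

In the ideal queue the last term of (7) vanishes. By (2) and $W_r\le rN$,
$$A=\sum_{r\ge1}\frac{m(r)}{r(r+1)G(r)},\qquad m(r)\le rG(r)A.\tag{9}$$
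In particular $A\le\rho/\epsilon<\infty$. For BRS and RP we obtain
$$\mathbb EV_x-\mathbb EV^0_x=\sum_{r\ge x}\frac{\mathbb E[W_r(\mathbf 1_{(J>r)}+r\mathbf 1_{(J=r+1)})]}{r(r+1)G(r)}.\tag{10}$$

The next lemma says that $\ell$ can rise steeply only if $A$ is large. It removes the need for any regularity assumption on $S$.

**Lemma IV.4.** *For integers $K\ge1$ and $r\ge0$,*
$$\ell(r)\le\ell(\lfloor r/K\rfloor)+\omega_K,\qquad\text{where }\ \omega_K:=\ell(1)+\kappa^{-1}\log(1+4KA).$$
*In heavy traffic $\ell(1)=O(1)$.*

**Proof:** For $1\le u\le r$, (8) gives
$$m(r)\ge\tfrac12\mathbb E[X(X-1);u<X\le r]\ge\tfrac u2\,(G(u)-G(r)).$$
By (9), $G(u)/G(r)\le1+2rA/u$. If $r\ge K$, take $u=\lfloor r/K\rfloor\ge r/(2K)$. If $1\le r<K$, take $u=1$. Finally, $G(1)\ge1-\lambda\ge1-1/\mathbb ES>0$. $\square$

## V. BOUNDS AT EVERY LOAD

We begin with the constraint that fading imposes at each size. Let $\mathbb E_T$ denote expectation at a slot drawn uniformly from $\{0,\dots,T-1\}$.

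**Lemma V.1.** *If $C^\pi<\infty$, then $\limsup_{T\to\infty}\mathbb E_T\,p^{N_r}\le G(r)/\gamma$ for every $r$.*

**Proof:** Consider the users of original size at most $r$. At most $N_r(t)$ of them are present in slot $t$. With conditional probability at least $p^{N_r(t)}$, none of them is in its best state. Their expected service in that slot is thus at most $1-\gamma\,\mathbb Ep^{N_r(t)}$. Their remaining work at time $T$ is at most $rN(T)$. Hence
$$\gamma\,\mathbb E_T\,p^{N_r}\le G(r)+r\,\mathbb EN(T)/T.$$
Since $N$ rises by at most one per slot, $N(T)(N(T)-1)/2\le\sum_{t<T}N(t)$. So $\mathbb EN(T)/T\to0$. $\square$

**Theorem V.2.** *For every size distribution and every $\rho<1$,*
$$\max\Big\{A,\ L-\frac1\kappa\log\frac1\gamma\Big\}\le C^*\le C^{BRS}\le A+L.$$
*In particular, $C^{BRS}\le2C^*$ for on/off channels.*

**Proof:** Lemma IV.1 gives $C^*\ge A$. Lemma V.1 and Jensen's inequality give $p^{C^\pi}\le G(r)/\gamma$. Letting $r\to\infty$ yields the other lower bound.

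Now consider BRS. By (5) and Lemma IV.3, for $0\le u<r$,
$$\mathbb E\big[p^{-(N_r-N_u)}\mid J>r\big]=\frac{\mathbb Ep^{N_u}}{F(r)}=\frac{F(u)}{F(r)}.\tag{11}$$
Put $d_v=\kappa^{-1}\log(F(v-1)/F(v))$, so that $\sum_{v\ge1}d_v=L$. By Jensen's inequality,
$$\mathbb E[N_r-N_u\mid J>r]\le d_{u+1}+\dots+d_r.$$
Let $I(r)=\sum_{v\le r}vd_v$. Since $W_r=\sum_{u=0}^{r-1}(N_r-N_u)$ and $n_r=N_r-N_{r-1}$, we get
$$w(r):=\mathbb E[W_r;J>r]\le\bar w(r):=F(r)I(r),$$
$$\nu(r):=\mathbb E[n_r;J>r]\le\bar\nu(r):=F(r)d_r.$$

From $W_{r+1}=W_r+(r+1)n_{r+1}$ we have
$$\mathbb E[W_r;J=r+1]=w(r)-w(r+1)+(r+1)\nu(r+1).$$
So (10) with $x=1$ becomes
$$C^{BRS}-A=\sum_{r\ge1}\frac1{G(r)}\Big[\frac{w(r)}r-\frac{w(r+1)}{r+1}+\nu(r+1)\Big].\tag{12}$$

Because $1/G$ is non-decreasing, each of $w(1),\dots,w(n)$ has a non-negative coefficient in the $n$-th partial sum. The remaining term, in $w(n+1)$, is at most $I(n+1)/(n+1)$ in absolute value, and the same holds for $\bar w$. This tends to zero because $\sum_vd_v<\infty$. We may therefore bound (12) from above by substituting $\bar w,\bar\nu$ for $w,\nu$. By (1), the bracket then equals
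$$I(r)\Big[\frac{F(r)}r-\frac{F(r+1)}{r+1}\Big]=\frac{I(r)G(r)}{r(r+1)}.$$
Consequently
$$C^{BRS}-A\le\sum_{r\ge1}\frac{I(r)}{r(r+1)}=\sum_{v\ge1}d_v=L.\qquad\square$$

Substituting $0$ for $w$ in the same argument gives a bound that we use in Section VII:
$$C^{BRS}-A\ge\sum_{r\ge1}\frac{\nu(r+1)}{G(r)}.\tag{13}$$

**Corollary V.3.** *If $\mathbb ES^2<\infty$, then $C^{BRS}\sim C^*\sim M\sim A$ in heavy traffic.*

**Proof:** Fix $\delta>0$. Since $r\,\mathbb E(S;S>r)\to0$, there is $r_\delta\ge2$ such that $G(r)\le2\delta/r$ for $r_\delta\le r\le\delta/\epsilon$. By (8) and (9),
$$A\ge\frac{f(1)}{2\delta}\log\frac1\epsilon-O(1).$$
As $\delta$ is arbitrary, $L=o(A)$. Now apply Theorem V.2 and (3). $\square$

**Remark 2 (Markovian channels).** The bound $C^{BRS}\le A+L$ also holds if the users' channels are independent copies of a finite Markov chain that gives rate $1$ with probability at least $q$ after every state. One adds the previous channel states to the state of the system. The equalities in (5) and (11) become upper bounds, and only these are used in the proof.

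## VI. ASYMPTOTIC OPTIMALITY

For sizes of infinite variance, $A$ and $L$ can have the same order, and Theorem V.2 leaves a factor two undetermined. The main theorem removes it.

**Theorem VI.1.** *Let $\mathbb ES<\infty$ and $\mathbb P(S\ge2)>0$. In heavy traffic,*
$$C^*\sim M=\mathbb E\sup_{r\ge0}\big[\ell(r)+N^0_{>r}\big].$$
*More precisely:*

*(i) $C^*\ge M-O(\log M)$.*

*(ii) If $S$ is bounded, then $C^{BRS}\sim M$.*

*(iii) If $S$ is unbounded, there is an integer $z$, depending only on $q$ and the law of $S$, such that*
$$\lim_{y\to\infty}\ \limsup_{\rho\uparrow1}\ \frac{C^{RP(z,y)}}M=1.$$

In case (iii), the reserve policy is thus asymptotically optimal if $y$ grows slowly enough with the load.

For the lower bound, the constraints of Lemma V.1 must hold at all sizes simultaneously. This costs little, since only about $\log(1/\epsilon)$ sizes matter. Let $\mathcal G$ be the finite set of the numbers $\min\{r\ge0:G(r)\le e^{-i}\}$, for integers $0\le i<\log(1/\epsilon)$.

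**Lemma VI.2.** *Let $(Y_r)_{r\ge0}$ be a non-negative, non-decreasing random sequence, and let $c,\theta,\Gamma>0$. If $\mathbb Ee^{-\theta Y_r}\le\Gamma G(r)^{c\theta}$ for all $r\in\mathcal G$, then*
$$\mathbb E\sup_{r\ge0}\Big[c\log\frac1{G(r)}-Y_r\Big]\le c+\frac1\theta\log\Big(\Gamma\big(1+\log\tfrac1\epsilon\big)\Big).$$

**Proof:** For each $r$ there is $r'\in\mathcal G$ with $r'\le r$ and $G(r')\le eG(r)$. So the supremum exceeds the maximum over $\mathcal G$ by at most $c$. By Jensen's inequality, the mean of that maximum is at most $\theta^{-1}\log\sum_{r\in\mathcal G}G(r)^{-c\theta}\,\mathbb Ee^{-\theta Y_r}$. $\square$

**Proof of Theorem VI.1:** Let $\pi$ have finite cost. Put $\Delta=\sup_{x\ge0}[\ell(x)-N_x]\ge0$ and $K=\lceil L\rceil$.

Fix $r\ge1$ and let $x=\lfloor r/K\rfloor$. A user of size at most $x$ contributes at most $1/K$ to $V_r$. By Lemmas IV.1 and IV.4, in every slot,
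$$\begin{aligned}N&\ge V_r+(1-1/K)N_x\\&\ge N^0_{>r}+\ell(x)-L/K-\Delta\\&\ge N^0_{>r}+\ell(r)-\omega_K-1-\Delta.\end{aligned}$$
The resulting inequality also holds for $r=0$. Thus
$$N\ge\sup_{r\ge0}\big[\ell(r)+N^0_{>r}\big]-\omega_K-1-\Delta.\tag{14}$$

By Lemma V.1, for large $T$ we can apply Lemma VI.2 under $\mathbb E_T$, with $Y_r=N_r$, $\theta=\kappa$, $c=1/\kappa$ and $\Gamma=2/\gamma$. This gives $\mathbb E_T\Delta=O(\log L)$, with a constant independent of $\pi$. By (3), $\omega_K=O(\log M)$. The ideal queue converges to its stationary law, so taking expectations in (14) and using Fatou's lemma proves (i).

Part (ii) is contained in Corollary V.3. Part (iii) follows from (i) and the next proposition. $\square$

**Proposition VI.3.** *Let $S$ be unbounded. There is an integer $z$ with the following property. For every integer $K\ge1$ and every sufficiently large fixed $y$, in heavy traffic,*
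$$C^{RP(z,y)}\le(1+4/K)M+o(M).$$

The proof is given in Appendix A.

## VII. THE COST OF FADING

We now evaluate $M$. By definition,
$$M=A+\mathbb E\sup_{r\ge0}\big[\ell(r)-N^0_r\big].\tag{15}$$
So fading is costly only to the extent that the ideal queue holds too few small users. We need a bound on the lower tail of $N_r^0$.

We say that $S$ has *tail exponent* $\alpha$ if $\mathbb P(S>x)$ is regularly varying with index $-\alpha$. For $\alpha\in(1,2)$ put
$$c_\alpha=\frac1{\alpha(2-\alpha)}.$$
In this case Karamata's theorem [19] gives, as $r\to\infty$,
$$\sum_{v\ge r}f(v)\sim\frac{rf(r)}{\alpha-1},\qquad \sum_{v\le r}vf(v)\sim\frac{r^2f(r)}{2-\alpha},\qquad G(r)-\epsilon\sim\frac{\alpha\,rf(r)}{\alpha-1}.\tag{16}$$
These relations are uniform in $\lambda$, which is a common factor of both sides. We also use that $r^{\alpha+\delta}\mathbb P(S>r)\to\infty$ and $r^{\alpha-\delta}\mathbb P(S>r)\to0$ for each $\delta>0$.

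**Lemma VII.1.** *Let $\mathbb P(S\ge2)>0$. Take $c_0=1$, or, if $S$ has tail exponent $\alpha\in(1,2)$, take $c_0=c_\alpha$. For every $c\in(0,c_0)$ there are constants $\theta,\Gamma>0$ such that*
$$\mathbb Ee^{-\theta N_r^0}\le\Gamma(1+A)^3G(r)^{c\theta}\qquad\text{for all }r\ge0\text{ and }\rho\in[\tfrac12,1).$$

The proof is given in Appendix B. Letting $r\to\infty$ and using Jensen's inequality, we find $A\ge c\log(1/\epsilon)-O(\log(2+A))$. Next, Lemma VI.2 bounds the last term of (15) by $(1/\kappa-c)^+\log(1/\epsilon)+O(\log A)$. Since $c<c_0$ is arbitrary, in heavy traffic
$$A\ge(c_0-o(1))\log\frac1\epsilon,\qquad M\le A+\Big(\frac1\kappa-c_0\Big)^+\log\frac1\epsilon+o(A).\tag{17}$$

**Theorem VII.2.** *For every size distribution with $\mathbb ES<\infty$ and $\mathbb P(S\ge2)>0$,*
$$\limsup_{\rho\uparrow1}\frac{C^*}A\le\max\Big\{1,\frac1\kappa\Big\}.$$
*No smaller constant is valid for all these distributions. In particular, $C^*\sim A$ for all of them if and only if $q\ge1-1/e$.*

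**Proof:** The inequality follows from Theorem VI.1 and (17) with $c_0=1$. For sharpness, the next theorem gives $C^*/A\to\max\{1,1/(\kappa c_\alpha)\}$, and $c_\alpha\to1$ as $\alpha\downarrow1$. Finally, $\kappa\ge1$ is equivalent to $q\ge1-1/e$. $\square$

**Theorem VII.3.** *Let $S$ have tail exponent $\alpha\in(1,2)$. In heavy traffic, $A\sim c_\alpha\log(1/\epsilon)$ and*
$$C^*\sim\max\{A,L\}\sim\max\Big\{c_\alpha,\frac1\kappa\Big\}\log\frac1\epsilon,$$
*whereas*
$$C^{BRS}\ge\Big(c_\alpha+\frac p\alpha-o(1)\Big)\log\frac1\epsilon .$$
*Hence BRS is not asymptotically optimal if $c_\alpha+p/\alpha>1/\kappa$. This includes all $q\ge1-e^{-\alpha(2-\alpha)}$.*

**Proof:** Fix $\delta\in(0,\alpha-1)$ and put $n=\lceil\epsilon^{-1/(\alpha-1-\delta)}\rceil$. By (8) and (16), the $r$-th term of the series in (9) is at most $(1+o(1))(\alpha-1)c_\alpha/r$ as $r\to\infty$, uniformly in $\lambda$. Since $G\ge\epsilon$, the terms with $r>n$ sum to $O(nf(n)/\epsilon)=o(1)$. Letting $\delta\downarrow0$ gives $A\le(c_\alpha+o(1))\log(1/\epsilon)$. Together with (17), (3) and Theorem VI.1, this proves the claims about $A$ and $C^*$.

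For BRS, we show that $\nu(r)\ge pf(r)$ for $r\ge1$. First,
$$\mathbb P(J=r,\,n_r=1)=\frac qp\,\mathbb P(J>r,\,n_r=1)\le\frac qp\,\nu(r).$$
Second, the variable $(n_r-1)^+$ falls by one at each service with $J=r$ and $n_r\ge2$. It can rise only at a service with $J=r+1$ and $n_r\ge1$, or at an arrival of size $r$. By stationarity,
$$\mathbb P(J=r,\,n_r\ge2)\le\nu(r)+\mathbb P(X=r).$$
Adding the two bounds and using $\mathbb P(J=r)=f(r)+\mathbb P(X=r)$ gives $\nu(r)\ge pf(r)$.

In the range $r\le\epsilon^{-1/(\alpha-1+\delta)}$ we have $\epsilon\le r^{1-\alpha-\delta}=o(rf(r))$ as $r\to\infty$. By (16), $f(r+1)/G(r)\sim(\alpha-1)/(\alpha r)$ there. Summing (13) over this range and letting $\delta\downarrow0$ completes the proof. $\square$

Table I evaluates Theorems V.2 and VII.3 for $\alpha=3/2$. The values $q=0.09$ and $q=0.52$ are the best-state probabilities of the two CDMA classes in [1]. For $q=0.52$, the limiting delay under BRS exceeds the optimum by at least 21%.

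| $q$ | Ideal queue | Optimum with fading | BRS |
|---|---|---|---|
| 0.09 | 1.33 | 10.60 | between 10.60 and 11.94 |
| 0.52 | 1.33 | 1.36 | between 1.65 and 2.70 |
| 0.70 | 1.33 | 1.33 | between 1.53 and 2.17 |

TABLE I. Mean number of users divided by $\log(1/\epsilon)$, in the heavy-traffic limit, for $\alpha=3/2$.

## VIII. CONCLUSION

For known sizes, Bernoulli arrivals and identical i.i.d. finite-state channels, we have determined the minimum mean delay in heavy traffic without assumptions on the tail of the sizes beyond a finite mean. With finite variance, the design principle of [1] holds in steady state: serve best-state users and break ties in favor of short ones. With infinite variance this rule remains asymptotically within a factor two of optimal, but it can be strictly worse than a policy that deliberately delays small users.

We have not obtained a rate of convergence for the reserve policy, nor the exact constant for BRS in Theorem VII.3. The analogue of $M$ for unobserved sizes, or for users with different channel laws, remains open.

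## APPENDIX A: PROOF OF PROPOSITION VI.3

*Choice of the parameters:* At the critical arrival rate $\lambda_c=1/\mathbb ES$, the function $\theta\mapsto(q+pe^\theta)\,\mathbb Ee^{-\theta X}$ equals $1$ at zero and has right derivative $p-1<0$ there. By dominated convergence and continuity in $\lambda$, there are therefore $\theta>0$, $\beta<1$, $\lambda_0\in(0,\lambda_c)$ and $z\ge2$ such that
$$(q+pe^\theta)\,\mathbb E\exp\big(-\theta X\mathbf 1_{(X\le z)}\big)\le\beta\qquad\text{for }\lambda\in[\lambda_0,\lambda_c).\tag{18}$$
This remains true when $z$ is increased. Since $S$ is unbounded, we may also require
$$\theta z\ge\kappa,\qquad \mathbb P(S=z)>0.$$

Given $K$, put $a=zK^2$. Unboundedness of $S$ also implies that, for each fixed $r$, $G(r)$ is bounded away from zero on $[\lambda_0,\lambda_c)$. Hence every sufficiently large $y$ satisfies, throughout this interval,
$$y\ge a,\qquad \beta e^{\theta z/y}<1,\qquad zf(y)\le\tfrac12G(a),\qquad \tfrac1y\le\tfrac12\mathbb P(X=z).\tag{19}$$
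We fix such a $y$. Constants may depend on $z$, $y$ and $K$. A prime denotes the value in the next slot.

Two facts follow from (4), by looking at each term $\chi(s_j)\mathbf 1_{(s_j\le r)}$:

- A service changes $R$ by an amount in $[-1,1/y]$, and does not change it if $J\le y$.
- An arrival changes $R$ by an amount in $[-1,0]$, and does not change it if $X\le y$.

The first lemma shows that the reserve is rarely far below its target.

**Lemma A.1.** *We have $\mathbb Ee^{\theta D}=O(1)$. Moreover, $N_r\ge\ell(r)+h-D/z$ for all $r\ge z$.*

**Proof:** We have
$$D'-D\le z/y+\mathbf 1_{(J\le z)}-X\mathbf 1_{(X\le z)}.$$
If $D>0$, the list is headed by a user larger than $z$ or by the dummy, so $\mathbb P(J\le z\mid\text{state})\le p$. If $D\le0$, then $D'\le2$. By (18) and stationarity,
$$\mathbb Ee^{\theta D}\le\beta e^{\theta z/y}\,\mathbb Ee^{\theta D}+e^{2\theta}.$$
The expectation is finite because $D\le z(L+h)$, and the first claim follows from (19).

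Since $\chi$ vanishes on $[0,z]$, for $r\ge z$ we have
$$N_r\ge\frac{W_z}z+\sum_{j:s_j\le r}\chi(s_j)\ge\Big(R-\frac Dz\Big)+\big(h+\ell(r)-R\big).\qquad\square$$

The second lemma shows that large users fare almost as in the ideal queue.

**Lemma A.2.** *Uniformly in $x\ge z$,*
$$\mathbb EV_x-\mathbb EV^0_x\le z(L+h)/x+o(1).\tag{20}$$
*For each fixed $r\ge z$, we have $\mathbb EW_r\le z(L+h)+O(1)$.*

**Proof:** Split the last term of (7) according to $B_r$. By (6), Lemma IV.3 and (1), the part on $B_r$ is at most
$$z(L+h)(F(r)+rf(r))=z(L+h)G(r).$$
On the complement we use (5). Since $G(r)=p^{\ell(r)}$,
$$\mathbb EW_r-\mathbb EW^0_r\le z(L+h)+\mathbb E\big[W_r\,p^{N_r-\ell(r)}(1+r\mathbf 1_{(n_{r+1}>0)})\big].\tag{21}$$
For fixed $r$, the quantities $\ell(r)$, $\mathbb EW^0_r$ and $W_rp^{N_r}\le rN_rp^{N_r}$ are bounded. This proves the second claim.

For the first claim, put
$$\xi=p^he^{\theta D^+},\qquad g(n)=\min\{\xi,p^{n-L}\}.$$
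The function $g$ is non-increasing. By Lemma A.1 and $\theta z\ge\kappa$, we have $p^{N_r-\ell(r)}\le g(N_r)$ for $r\ge z$. Since $N_r\ge j$ when $r\ge s_j$,
$$\sum_{r\ge z}\frac{W_r\,g(N_r)}{r(r+1)}\le\sum_jg(j)\sum_{r\ge s_j}\frac{s_j}{r(r+1)}\le\sum_{n\ge1}g(n).$$
The values of $N_r$ at the indices $r$ with $n_{r+1}>0$ are distinct, so
$$\sum_{r\ge z}\frac{W_r\,g(N_r)}{r+1}\mathbf 1_{(n_{r+1}>0)}\le\sum_{n\ge1}n\,g(n).$$
Divide (21) by $r(r+1)$ and sum over $r\ge x$. By (2), the left side of (20) is at most
$$\frac{z(L+h)}x+(2L+1)^2\,\mathbb E\xi+\sum_{n>2L}(n+1)p^{n-L}.$$
Lemma A.1 gives $\mathbb E\xi=O(p^{\sqrt L})$, so the last two terms tend to zero. $\square$

The policy regulates the work $W_z$, whereas the cost counts users. The third lemma shows that this work is held almost entirely by users of size exactly $z$.

**Lemma A.3.** *We have $\mathbb EN_{2y}\le\mathbb ER+(L+h)/K^2+O(1)$.*

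**Proof:** Let $U$ be a square-integrable function of the state, and suppose that $U'\le U+\zeta$ with $|\zeta|$ bounded uniformly in $\lambda$. Then $((U')^+)^2\le(U^++\zeta)^2$, and stationarity gives
$$-\mathbb E[U^+\zeta]\le\tfrac12\mathbb E\zeta^2=O(1).\tag{22}$$
We apply this twice.

First take $U_1=W_a-zR$, with
$$\zeta=-1+(a+z+1)\mathbf 1_{(J>a)}+X\mathbf 1_{(X\le a)}+z\mathbf 1_{(X>y)}.$$
If $U_1>0$, the state is outside $B_a$ by (6). Then (5) and (19) give
$$\mathbb E(\zeta\mid\text{state})\le-\tfrac12G(a)+(a+z+1)p^{N_a}.$$
Since $U_1^+p^{N_a}\le aN_ap^{N_a}$ is bounded, (22) yields $\mathbb EU_1^+=O(1)$.

Next take $U_2=R-n_z$, with
$$\zeta=1/y+\mathbf 1_{(J=z)}-\mathbf 1_{(X=z)}.$$
Users smaller than $z$ always precede those of size $z$ in the list. By (19),
$$\mathbb E(\zeta\mid\text{state})\le-\tfrac12\mathbb P(X=z)+p^{N_{z-1}}.$$
Moreover, $U_2=(D+W_{z-1})/z\le D^++N_{z-1}$. By Lemma A.1, $\mathbb E[U_2^+p^{N_{z-1}}]=O(1)$, so (22) yields $\mathbb EU_2^+=O(1)$.

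Now
$$N_a\le n_z+(W_a-zn_z)=R+U_1+(z-1)U_2,$$
and hence $\mathbb EN_a\le\mathbb ER+O(1)$. Finally,
$$N_{2y}-N_a\le\sum_{r=a}^{2y-1}\frac{W_r}{r(r+1)}+\frac{W_{2y}}{2y},$$
because each user with size in $(a,2y]$ contributes exactly one to the right side. The coefficients sum to $1/a$. By Lemma A.2, the mean of the right side is at most $z(L+h)/a+O(1)$. $\square$

*Conclusion of the proof:* We have $N\le N_{2y}+\sum_j\chi(s_j)$. By (4),
$$R+\sum_j\chi(s_j)=h+\sup_{r\ge0}\Big[\ell(r)+\sum_{j:s_j>r}\chi(s_j)\Big]\le h+\sup_{r\ge a}\big[\ell(r)+V_r\big].\tag{23}$$
The indices $r<a$ can be dropped because $\chi$ vanishes on $[0,a]$ and $\ell$ is non-decreasing.

Run the ideal queue with the same arrivals. By Lemma IV.1 it is empty whenever the real system is. The pair therefore has a stationary law, under which $V_r\ge V_r^0$ for all $r$.

For $0\le i<K$, let $x_i=\min\{r\ge a:\ell(r)\ge iL/K\}$. Given $r\ge a$, take the largest $i$ with $x_i\le r$. Then $\ell(r)\le\ell(x_i)+L/K$ and $V_r\le V_{x_i}$. Hence
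$$\sup_{r\ge a}\big[\ell(r)+V_r\big]\le\frac LK+\max_{i<K}\big[\ell(x_i)+V^0_{x_i}\big]+\sum_{i<K}\big(V_{x_i}-V^0_{x_i}\big).\tag{24}$$
By (20), the last sum has mean at most $(L+h)/K+o(1)$.

For any $x\ge1$ and $u=\lfloor x/K\rfloor$, Lemma IV.4 gives
$$\ell(x)+V^0_x\le\ell(u)+N^0_{>u}+\omega_K+N^0/K.$$
So the maximum in (24) has mean at most $M+\omega_K+A/K$. Combining Lemma A.3, (23) and (24), we obtain
$$\mathbb EN\le M+\frac{A+3L}K+3h+\omega_K+O(1).$$
By (3), $A+3L\le4M$ and $3h+\omega_K+O(1)=o(M)$. $\square$

## APPENDIX B: PROOF OF LEMMA VII.1

Fix $r$ and consider the ideal queue fed by $\tilde X=X\mathbf 1_{(X\le r)}$. Its quantities carry a tilde. The users of original size at most $r$ in the full ideal queue form a feasible schedule for these arrivals. By Lemma IV.1, $N^0_r$ stochastically dominates $\tilde N$, and $\tilde A\le A$. It thus suffices to bound $\mathbb Eb^{\tilde N}$, where $b=e^{-\theta}$.

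For $x\le r$ we have
$$\tilde f(x)=f(x)-f(r),\qquad \tilde F(x)=F(x)+xf(r),\qquad \tilde G(x)=G(x).$$
For $x\ge r$ we have $\tilde F(x)=G(r)$.

*A product formula:* Let $k(x)=\mathbb E[b^{\tilde N};\tilde J>x]$. Then $k(0)=\mathbb Eb^{\tilde N}$ and $k(r)=\mathbb P(\tilde N=0)=G(r)$. If $\tilde f(x)=0$, then $k(x)=k(x+1)$.

Suppose that $\tilde f(x)>0$, and put $d=(k(x)-k(x+1))/b$. For $u\in(0,1]$, let $\psi(u)$ be the stationary mean of $u^{\tilde W_x}b^{\tilde N_{>x}}$ at the start of a slot. Let $\psi^-(u)$ be its mean after the service and before the arrival. In the ideal queue, $\tilde J>x$ if and only if $\tilde W_x=0$. Distinguishing the cases $\tilde J\le x$, $\tilde J=x+1$ and $\tilde J>x+1$ gives
$$\psi^-(u)=\frac{\psi(u)-k(x)}u+u^xd+k(x+1).$$
Also $\psi(u)=\phi(u)\psi^-(u)$, where $\phi(u)=\mathbb E(u^{\tilde X};\tilde X\le x)+b\tilde f(x)$. Hence
$$(u-\phi(u))\,\psi^-(u)=(u^{x+1}-b)\,d-(1-u)\,k(x+1).$$

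Since $\phi(0+)>0$ and $\phi(1)<1$, there is $u\in(0,1)$ with $u=\phi(u)$. For this $u$,
$$(u^{x+1}-b)\,d=(1-u)\,k(x+1)>0,$$
so $u^{x+1}>b$. Using $\mathbb E(1-u^{\tilde X\wedge(x+1)})=(1-u)\sum_{v\le x}u^v\tilde f(v)$, we can rewrite $u=\phi(u)$ as
$$\tilde f(x)(u^{x+1}-b)=(1-u)H_x,\qquad H_x:=1-\sum_{v=0}^xu^v\tilde f(v)\ge\tilde F(x+1).\tag{25}$$
It follows that $k(x)=k(x+1)\big(1+b\tilde f(x)/H_x\big)$.

Put $t_x=\tilde f(x)/\tilde F(x)$, so that $\prod_x(1-t_x)=G(r)$. Multiplying over the $x$ with $\tilde f(x)>0$, we obtain
$$\mathbb Eb^{\tilde N}=\prod_x\Big(1-t_x+bt_x\frac{\tilde F(x+1)}{H_x}\Big)\le\exp\Big(-\sum_xt_x\Big(1-\frac{b\tilde F(x+1)}{H_x}\Big)\Big).\tag{26}$$
Every term of the last sum is at least $(1-b)t_x\ge0$.

*General sizes:* Let $r_0$ be the smallest possible value of $S$ that is at least $2$. For $r<r_0$ we have $G(r)\ge1-1/\mathbb ES$, and the claim is trivial. For $r\ge r_0$ we have $\tilde f(1)\ge\lambda\mathbb P(S=r_0)$, which is bounded away from zero.

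By (1), $\tilde G(2n)\le2\tilde F(n)$ for $n\ge1$. Applying (8) and (9) to the truncated queue gives
$$\sum_{v<2n}v\tilde f(v)\le4nA\tilde F(n).$$
In particular, for $n,x\ge1$,
$$\tilde F(n)\ge\frac{\tilde f(1)}{4nA},\qquad \sigma_x:=\frac{\tilde f(x)}{\tilde F(x+1)}\le\frac{8A}x.$$
Now $t_x=\sigma_x/(1+\sigma_x)\ge\log(1+\sigma_x)-\sigma_x^2$, and $1+\sigma_x=\tilde F(x)/\tilde F(x+1)$. Taking $n=\lceil A^2\rceil+1$, we get
$$\sum_{x\ge n}t_x\ge\log\frac{\tilde F(n)}{G(r)}-64\ge\log\frac1{G(r)}-3\log(1+A)-O(1).$$
Choose $\theta$ so small that $1-b\ge c\theta$. Then (26) proves the lemma for $c_0=1$.

*Regularly varying sizes:* Choose $c'\in(c,c_\alpha)$, and then $\delta>0$ with $c'(\alpha-1)\ge c(\alpha-1+\delta)$. Consider the range
$$x_1\le x\le G(r)^{-1/(\alpha-1+\delta)},\tag{27}$$
where $x_1$ is a large constant. The asymptotic relations below hold as $x\to\infty$ within this range, uniformly in $r$ and in $\rho\ge1/2$.

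In this range $G(r)\le x^{1-\alpha-\delta}=o(xf(x))$. Since $G(x)\ge xf(x)$, this forces $x<r$. It also gives $\epsilon+xf(r)\le G(r)=o(xf(x))$. By (16),
$$\tilde f(x)\sim f(x),\qquad \tilde F(x)\sim\tilde F(x+1)\sim\frac{xf(x)}{\alpha-1},\qquad G(x)\sim\frac{\alpha xf(x)}{\alpha-1},$$
$$\mu_x:=\sum_{v\le x}v\tilde f(v)\sim\frac{x^2f(x)}{2-\alpha},\qquad t_x\sim\frac{\alpha-1}x.$$

Put $\eta=1-u$. From $u^{x+1}>b$ we get $(x+1)\eta\le\theta$, and $bv\eta\le1-u^v\le v\eta$ for $v\le x+1$. Since $H_x-\tilde F(x+1)=\sum_{v\le x}(1-u^v)\tilde f(v)$,
$$b\eta\mu_x\le H_x-\tilde F(x+1)\le\theta\mu_x/x.$$
By (25) and the identity $\tilde F(x+1)+(x+1)\tilde f(x)=G(x)$,
$$\eta\ge\frac{(1-b)\tilde f(x)}{H_x+(x+1)\tilde f(x)}\ge\frac{(1-b)\tilde f(x)}{G(x)+\theta\mu_x/x}.$$
Therefore $H_x/\tilde F(x+1)\ge1+\beta_\theta-o(1)$, where
$$\beta_\theta=b(1-b)\,\frac{\alpha-1}{2-\alpha}\Big(\frac\alpha{\alpha-1}+\frac\theta{2-\alpha}\Big)^{-1}=(c_\alpha-1)\theta+O(\theta^2)\quad\text{as }\theta\downarrow0.$$

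Thus $1-b/(1+\beta_\theta)=c_\alpha\theta+O(\theta^2)$. Fix $\theta$ so small that this exceeds $c'\theta$. Then fix $x_1$ so large that, in the range (27), each term of the sum in (26) is at least $c'\theta(\alpha-1)/x$. The other terms are non-negative, so the sum is at least
$$\frac{c'\theta(\alpha-1)}{\alpha-1+\delta}\log\frac1{G(r)}-O(1)\ge c\theta\log\frac1{G(r)}-O(1).$$
This also holds if the range is empty, since $G(r)$ is then bounded away from zero. The lemma follows from (26). $\square$
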